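# On the Worst-Case Complexity of $l_1$-Linesearch Sequential Quadratic Programming for Lifted Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mathematical program with vanishing constraints can be lifted to a conventional program and then solved by sequential quadratic programming (SQP) with a linesearch for the $l_1$ penalty function. For each small $\tau$, we construct a smooth problem in two variables on which this approach needs $\Omega(\tau^{-3})$ iterations to reach stationarity with accuracy $\tau$, although $O(\tau^{-2})$ suffice without lifting. The bound holds for all SQP matrices that are uniformly bounded and uniformly positive definite in the original variables. It covers monotone and averaged nonmonotone Armijo tests with constant or multiplier-based penalty parameters, but not second-order corrections. Under boundedness and regularity assumptions, the semismooth SQP method of Izmailov and Pogosyan, with a constant penalty parameter, attains this order. For the residual of the lifted problem, its worst-case order is $1/(\tau^2\rho(\tau))$, where $\rho$ is the function safeguarding its matrices. These two statements assume that $\rho(t)$ is nondecreasing and $\rho(t)/t$ is nonincreasing. Finally, with $\rho(t)=t$ near zero and the exact Hessian, this method can converge sublinearly on a suitably scaled strongly convex problem in one variable.

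**Keywords:** mathematical program with vanishing constraints, lifted problem, sequential quadratic programming, linesearch, worst-case complexity, Maratos effect.

## 1. MATHEMATICAL PROGRAM WITH VANISHING CONSTRAINTS AND ITS LIFTING

We deal with the *mathematical program with vanishing constraints* (MPVC)

$$f(x)\to\min,\quad h(x)=0,\quad g(x)\le0,\quad (G_i(x),H_i(x))\in D,\quad i=1,2,\dots,s,\tag{1.1}$$

where $D=\{(a,b)\in\mathbb R^2\mid b\ge0,\ ab\le0\}$, and $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $g:\mathbb R^n\to\mathbb R^m$, and $G,H:\mathbb R^n\to\mathbb R^s$ are smooth. This class goes back to [1]. The *MPVC-linear independence constraint qualification* (MPVC-LICQ) holds at a feasible point if the components of $h$, $g$, $G$, and $H$ that vanish there have linearly independent gradients.

Adapting an idea of Stein [2], Izmailov and Pogosyan [3] replaced (1.1) by the *lifted problem*

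$$\begin{gathered}f_c(x,y)=f(x)+\sum_{i=1}^s\big((y_i)_+^4-c(y_i)_+^2\big)\to\min,\\ h(x)=0,\quad g(x)\le0,\quad y_-^2-H(x)=0,\quad G(x)-y_+^2\le0.\end{gathered}\tag{1.2}$$

Here $c>0$, $y_-=\min\{0,y\}$, $y_+=\max\{0,y\}$, and all operations act componentwise. They solve (1.2) by a sequential quadratic programming (SQP) method with a linesearch for the $l_1$ penalty function. The part of the SQP matrix corresponding to $y$ is diagonal and is bounded below by means of a function $\rho$ of the current residual. A similar method for complementarity constraints appears in [4]. For an SQP method that does not use lifting, see [5].

The global result [3, Theorem 3] yields a subsequence of residuals tending to zero, but gives no rate. The local result [3, Theorem 1] gives superlinear convergence of the full-step method near a particular lifted solution. We ask how far these results can be improved.

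The natural benchmark for accuracy $\tau$ is $O(\tau^{-2})$ iterations. This bound is known for linesearch SQP on regular equality-constrained problems when the matrices are uniformly positive definite on the null space of the constraint Jacobian [6, Theorem 1]. It is essentially sharp already for unconstrained steepest descent [7]. Upper bounds are also available for Newton's method regularized by a power of the gradient norm [8]. The closest work on reformulations is that of Ding and Wright [9]. They transfer approximate optimality conditions from a problem with squared slack variables to the original problem and deduce upper complexity bounds. We know of no earlier lower bound showing that lifting worsens the exponent.

Our main result, Theorem 3, is such a bound. On a family of problems with $n=2$ and $s=1$, every linesearch SQP process of the class defined in Section 2 needs $\Omega(\tau^{-3})$ iterations. The class allows arbitrary matrices within fixed bounds, so they may even be chosen with full knowledge of $f$. Under the boundedness and regularity assumptions of Section 3, the method of [3], with the function $\rho$ used there, attains this order (Theorem 2). Theorems 1 and 4 give its exact order for the lifted residual whenever $\rho(t)$ is nondecreasing and $\rho(t)/t$ is nonincreasing. Theorem 5 shows by an example that the global and local results of [3] cannot be combined into a global superlinear convergence theorem.

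Two ingredients of the construction are known. The first is the Maratos effect, in which constraint curvature causes good steps to be rejected (see [10, Section 15.5; 11]). It is usually studied as an obstacle to fast local convergence. The second is the use of an oscillating valley to slow down descent methods, as in Jarre's analysis [12] of Nesterov's Chebyshev–Rosenbrock function. We place such a valley close to the boundary $H(x)=0$, where lifting stretches distances.

## 2. LINESEARCH SQP METHODS FOR THE LIFTED MPVC

Put $z=(x,y)$ and write the constraints of (1.2) as $E(z)=0$, $I(z)\le0$, where
$$E(z)=(h(x),\,y_-^2-H(x)),\qquad I(z)=(g(x),\,G(x)-y_+^2).$$
The corresponding multipliers are $\lambda^E=(\lambda^h,\lambda^H)$ and $\lambda^I=(\lambda^g,\lambda^G)$. Let $\lambda=(\lambda^E,\lambda^I)$ and
$$L_c(z,\lambda)=f_c(z)+\langle\lambda^E,E(z)\rangle+\langle\lambda^I,I(z)\rangle.$$
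The derivative of $L_c$ with respect to $x$ does not depend on $y$; we denote it by $\mathcal L_x(x,\lambda)$.

We use two measures of accuracy. The *lifted residual* is
$$\sigma(z,\lambda)=\Big\|\Big(\frac{\partial L_c}{\partial z}(z,\lambda),\ E(z),\ \min\{\lambda^I,-I(z)\}\Big)\Big\|.$$
The *original residual* $R(x,\lambda)$ is the largest of the numbers

$$\begin{gathered}\|\mathcal L_x(x,\lambda)\|,\quad\|h(x)\|,\quad\|\min\{\lambda^g,-g(x)\}\|,\\ \operatorname{dist}((G_i(x),H_i(x)),D),\quad\min\{|G_i(x)|,|\lambda_i^G|\},\end{gathered}\tag{2.1}$$

and $\min\{|H_i(x)|,|\lambda_i^H|\}$, $i=1,2,\dots,s$. For $\lambda^G\ge0$, the equality $R(x,\lambda)=0$ expresses weak stationarity in (1.1) without the sign condition on $\lambda^H$. This is the property that lifting delivers (see [3, Proposition 3]). Lower bounds for $R$ remain valid for any more demanding residual.

Let $\psi(z)=\|E(z)\|_1+\|(I(z))_+\|_1$ and $\varphi_\beta=f_c+\beta\psi$. Fix parameters $0<\gamma\le\Gamma$, $0<\bar\beta\le\beta$, $\varepsilon\in(0,1)$, and $\omega\in(0,1]$. A *linesearch SQP process* starts from $(z^0,\lambda^0)$, sets $P_0=\varphi_\beta(z^0)$, and repeats the following steps.

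**SQP step.** Take any symmetric matrix $\mathcal H_k$ such that

$$\gamma\|\xi\|^2\le\langle\mathcal H_kp,p\rangle\le\Gamma\|p\|^2\quad\forall p=(\xi,\eta)\in\mathbb R^n\times\mathbb R^s.\tag{2.2}$$

Find a solution $p^k=(\xi^k,\eta^k)$ and a multiplier $\lambda^{k+1}$ of the subproblem

$$\begin{gathered}\langle f_c'(z^k),p\rangle+\tfrac12\langle\mathcal H_kp,p\rangle\to\min,\\ E(z^k)+E'(z^k)p=0,\quad I(z^k)+I'(z^k)p\le0.\end{gathered}\tag{2.3}$$

**Linesearch step.** Take any $\beta_k$ with

$$\max\{\beta,\|\lambda^{k+1}\|_\infty+\bar\beta\}\le\beta_k\le\beta+\|\lambda^{k+1}\|_\infty,\tag{2.4}$$

and put $d_k=\beta_k\psi(z^k)-\langle f_c'(z^k),p^k\rangle$. Take any $\alpha_k\in(0,1]$ for which $z^{k+1}=z^k+\alpha_kp^k$ satisfies

$$\varphi_{\beta_k}(z^{k+1})-\varphi_{\beta_k}(z^k)\le P_k-\varphi_\beta(z^k)-\varepsilon\alpha_kd_k.\tag{2.5}$$

Set $P_{k+1}=(1-\omega_k)P_k+\omega_k\varphi_\beta(z^{k+1})$ with any $\omega_k\in[\omega,1]$.

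For $\omega=1$, we have $P_k=\varphi_\beta(z^k)$, and (2.5) is the usual Armijo test. For $\omega<1$ and $\beta_k=\beta$, it is an averaged nonmonotone test of the type introduced by Zhang and Hager [13]. Condition (2.4) admits a sufficiently large constant penalty parameter. With $\beta=\bar\beta$, it gives the rule $\beta_k=\|\lambda^{k+1}\|_\infty+\bar\beta$ used in the computations of [3].

Multiplying the stationarity condition of (2.3) by $p^k$ and using (2.4), we obtain the standard estimate

$$d_k\ge\langle\mathcal H_kp^k,p^k\rangle+\bar\beta\psi(z^k)+\langle(\lambda^I)^{k+1},(-I(z^k))_+\rangle.\tag{2.6}$$

In particular,

$$\gamma\|\xi^k\|^2\le d_k,\qquad\|\mathcal H_kp^k\|^2\le\Gamma d_k,\qquad\bar\beta\psi(z^k)\le d_k.\tag{2.7}$$

Write $\sigma_k=\sigma(z^k,\lambda^k)$ and $R_k=R(x^k,\lambda^k)$. We consider the method of [3] in the following form.

**Algorithm 1.** Fix $\theta\in(0,1)$, $M\in[1,\Gamma/2]$, and a nondecreasing function $\rho:\mathbb R_+\to[0,1]$ that is positive for $t>0$. While $\sigma_k>0$, run the above process with $\omega=1$ and
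$$\mathcal H_k=\begin{pmatrix}B_k&0\\0&2\operatorname{diag}(a^k)\end{pmatrix},\qquad a_i^k=\min\{\max\{\hat a_i^k,\rho(\sigma_k)\},M\}.$$
Here $B_k$ is any symmetric matrix with eigenvalues in $[\gamma,\Gamma]$. The number $\hat a_i^k$ equals $(\lambda_i^H)^k$ if $y_i^k<0$, equals $6(y_i^k)^2-(\lambda_i^G)^k-c$ if $y_i^k>0$, and is either of these if $y_i^k=0$. The stepsize $\alpha_k$ is the first of $1,\theta,\theta^2,\dots$ that satisfies (2.5).

In [3], $\rho(t)$ tends to zero with $t$ in order to preserve superlinear convergence, and the computations use $\rho(t)=\min\{t,0.1\}$.

## 3. UPPER BOUNDS

In this section, $z^0,\dots,z^N$ are iterates of Algorithm 1, and all assumptions refer to these iterates.

**Assumption 1.** We have $\beta_k=\beta$ and $\varphi_\beta(z^0)-\varphi_\beta(z^k)\le\Phi$ for all $k$. On the unit ball centered at each $z^k$, the derivatives $f_c'$, $E'$, and $I'$ are Lipschitz continuous with constant $L$, and $\|E'\|,\|I'\|\le L$.

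The notation $a\lesssim b$ means that $a\le Cb$, where $C$ depends only on the numerical parameters of the method, on $l$, $m$, $s$, and on the constants in the assumptions. Put $\delta_k=\varphi_\beta(z^k)-\varphi_\beta(z^{k+1})$ and $\rho_k=\rho(\sigma_k)$.

**Lemma 1.** *Under Assumption 1,*

$$\delta_k\gtrsim\rho_k\min\{d_k,1\},\qquad\delta_k\gtrsim\|x^{k+1}-x^k\|^2+\rho_k\|y^{k+1}-y^k\|^2,\tag{3.1}$$

$$\delta_k\gtrsim\rho_k\min\{\sigma_{k+1},1\}^2.\tag{3.2}$$

**Proof.** If $p^k=0$, then $d_k=\sigma_{k+1}=0$, and there is nothing to prove. Let $p^k\ne0$. By (2.5) and (2.6),
$$\delta_k\ge\varepsilon\alpha_kd_k,\qquad d_k\ge\gamma\|\xi^k\|^2+2\rho_k\|\eta^k\|^2.$$
This gives the second inequality in (3.1) and the bound $\|p^k\|^2\lesssim d_k/\rho_k$.

For $0<\alpha\le\min\{1,1/\|p^k\|\}$, Taylor's formula and the constraints of (2.3) give
$$\varphi_\beta(z^k+\alpha p^k)\le\varphi_\beta(z^k)-\alpha d_k+C\alpha^2\|p^k\|^2.$$
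Hence backtracking produces $\alpha_k\gtrsim\min\{\rho_k,(\rho_k/d_k)^{1/2}\}$. The first inequality in (3.1) follows.

Next, $\partial L_c/\partial z$ equals $-\mathcal H_kp^k$ at $(z^k,\lambda^{k+1})$. Also, $|\min\{a,-b\}|\le b_++(a(-b)_+)^{1/2}$ for $a\ge0$. Therefore, (2.6) and (2.7) imply that $\sigma(z^k,\lambda^{k+1})\lesssim d_k^{1/2}+d_k$. Since $\|\lambda^{k+1}\|_\infty\le\beta$, the functions $\sigma(\cdot,\lambda^{k+1})$ have a common Lipschitz constant on the unit balls centered at $z^k$. Thus,
$$\min\{\sigma_{k+1},1\}^2\lesssim\min\{d_k,1\}+\|z^{k+1}-z^k\|^2,$$
and (3.2) follows from (3.1). This proves the lemma.

**Theorem 1.** *Let Assumption 1 hold, and let $\sigma_k>\tau$ for $k=0,1,\dots,N$, where $\tau\in(0,1]$. Then*
$$N\lesssim\frac1{\tau^2\rho(\tau)}.$$

**Proof.** By (3.2), $\delta_k\gtrsim\tau^2\rho(\tau)$ for all $k<N$, while the sum of these $\delta_k$ is at most $\Phi$. This proves the theorem.

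To estimate the original residual, we need a regularity condition.

**Assumption 2.** For some $c_0\in(0,1]$ and all $i$ and $k$,

$$2G_i(x^k)\le c-c_0,\tag{3.3}$$

$$\|\lambda^{k+1}-\lambda^k\|\le L(\sigma_k+\sigma_{k+1}+\|x^{k+1}-x^k\|).\tag{3.4}$$

Inequality (3.3) is a uniform version of the condition on $c$ in [3, (2.6)]. We discuss (3.4) after the next lemma.

**Lemma 2.** *Let (3.3) hold. If $\sigma_k\le c_0/4$, then all the numbers (2.1) at $(x^k,\lambda^k)$ are $\lesssim\sigma_k$. Moreover, there is $\kappa_0>0$ such that, for $\tau\in(0,1]$, the inequalities $R_k>\tau$ and $\sigma_k\le\kappa_0\tau$ imply that*

$$y_i^k<0,\quad(y_i^k)^2\ge\tau/2,\quad|(\lambda_i^H)^k|>\tau\quad\text{for some }i.\tag{3.5}$$

*In particular, $R_k>\tau$ implies that $\sigma_k\gtrsim\tau^{3/2}$.*

**Proof.** We omit $k$. The first three numbers in (2.1) do not exceed $\sigma$. If $y_i\ge0$, then $|H_i(x)|\le\sigma$. If $y_i<0$, then $H_i(x)\ge-\sigma$ and $G_i(x)\le\sigma$. In both cases, the distance to $D$ is at most $2\sigma$.

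If $|\lambda_i^G|>\sigma$, then $\lambda_i^G>0$ and $|(y_i)_+^2-G_i(x)|\le\sigma$. Hence $2(y_i)_+^2-c-\lambda_i^G\le-c_0/2$. For $y_i>0$, we have $\partial L_c/\partial y_i=2y_i(2y_i^2-c-\lambda_i^G)$. It follows that $(y_i)_+\le\sigma/c_0$ and $|G_i(x)|\lesssim\sigma$. This gives the first assertion.

Consequently, for small $\kappa_0$, the inequalities $R>\tau$ and $\sigma\le\kappa_0\tau$ force $\min\{|H_i(x)|,|\lambda_i^H|\}>\tau$ for some $i$. The remaining assertions now follow from

$$|H_i(x)-(y_i)_-^2|\le\sigma,\qquad2|(y_i)_-\lambda_i^H|\le\sigma.\tag{3.6}$$

This proves the lemma.

Suppose that an infinite run satisfies Assumption 1 and (3.3), that $\{x^k\}$ is bounded, and that MPVC-LICQ holds at its feasible limit points. Then (3.4) holds with some $L$. Indeed, let $t_k$ be the sum in parentheses in (3.4), and suppose that $\|\lambda^{k+1}-\lambda^k\|/t_k\to\infty$ along a subsequence. The multipliers are bounded, so $t_k\to0$, and we may assume that $x^k$ tends to a feasible point. By Lemma 2 and (3.6), the multipliers of the functions that do not vanish at this point are $O(t_k)$ at both iterations $k$ and $k+1$. Subtracting $\mathcal L_x(x^k,\lambda^k)$ from $\mathcal L_x(x^{k+1},\lambda^{k+1})$ and using MPVC-LICQ gives $\|\lambda^{k+1}-\lambda^k\|=O(t_k)$, a contradiction.

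For $\rho(t)=\min\{t,0.1\}$, Theorem 1 and Lemma 2 together give only $O(\tau^{-9/2})$ iterations for the original residual. The next theorem improves this.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho(t)\ge c_0\min\{t,1\}$ for all $t\ge0$. If $R_k>\tau$ for $k=0,1,\dots,N$, where $\tau\in(0,1]$, then $N\lesssim\tau^{-3}$.*

**Proof.** It suffices to treat small $\tau$. We claim that, for a sufficiently small constant $\kappa\in(0,\kappa_0]$,

$$\sigma_{k+1}\le\kappa\tau\quad\Longrightarrow\quad\delta_k\gtrsim\tau^3.\tag{3.7}$$

Assume that $\sigma_{k+1}\le\kappa\tau$, $\tau\le\kappa^2$, and $\delta_k\le\tau^3$. Until $\kappa$ is fixed, the implied constants do not depend on it. Lemma 2 gives $\rho_k\gtrsim\tau^{3/2}$. Thus, by (3.1),
$$d_k\lesssim\tau^{3/2},\qquad\|x^{k+1}-x^k\|\lesssim\tau^{3/2},\qquad\|y^{k+1}-y^k\|\lesssim\tau^{3/4}.$$
Take $i$ satisfying (3.5) at iteration $k+1$, and write $a=a_i^k$ and $\lambda^+=(\lambda_i^H)^{k+1}$. For small $\tau$, we have $y_i^k<0$ and $(y_i^k)^2\ge\tau/4$. The stationarity condition of (2.3) contains the equations
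$$B_k\xi^k=-\mathcal L_x(x^k,\lambda^{k+1}),\qquad a\eta_i^k=-y_i^k\lambda^+.$$
The first gives $\|\xi^k\|\lesssim\sigma_{k+1}+\|x^{k+1}-x^k\|\lesssim\kappa\tau$. The second, combined with the linearized equality constraint, gives
$$2(y_i^k)^2|\lambda^+|/a=2|y_i^k\eta_i^k|\le\psi(z^k)+L\|\xi^k\|\lesssim\kappa\tau.$$
Hence, for small $\kappa$, we have $\tau<|\lambda^+|\le a/2$.

We show that $\rho_k\gtrsim a$. This is clear if $a\le\rho_k$. Otherwise, $a\le(\lambda_i^H)^k$, and (3.4) yields
$$a/2\le\|\lambda^{k+1}-\lambda^k\|\le L\sigma_k+C\kappa\tau.$$
Fix $\kappa$ so small that also $C\kappa\le1/2$. Then $\sigma_k\gtrsim a$. Since $a\le M$, we again obtain $\rho_k\gtrsim a$.

By (3.1) and (2.6),
$$\delta_k\gtrsim\rho_kd_k\gtrsim a^2(\eta_i^k)^2=(y_i^k\lambda^+)^2\ge\tau^3/4,$$
which proves (3.7).

If both $\sigma_{k+1}$ and $\sigma_{k+2}$ exceed $\kappa\tau$, then $\delta_{k+1}\gtrsim\tau^3$ by (3.2). Together with (3.7), this shows that $\delta_k+\delta_{k+1}\gtrsim\tau^3$ for all $k\le N-2$. Summation proves the theorem.

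## 4. LOWER BOUNDS

In this section, the implied constants depend only on $\gamma$, $\Gamma$, $\bar\beta$, $\beta$, $\varepsilon$, and $\omega$.

**Example 1.** Let $n=2$, $l=m=0$, $s=1$, $H(x)=x_2$, and $G(x)\equiv-1$. The feasible set is the half-plane $x_2\ge0$, and MPVC-LICQ holds throughout it. Fix infinitely differentiable, compactly supported functions $\chi$ and $V$ such that $\chi(t)=t$ for $|t|\le2$ and $V(t)=t^2/2$ for $|t|\le1$. For $0<\mu\le A\le1$, set
$$e(x)=x_2-A\Big(4+\sin\frac{x_1}A\Big),\qquad f(x)=-\chi(\mu x_1)+\frac\gamma6A^2\,V\Big(\frac{e(x)}A\Big).$$
Since $\|e'\|\le\sqrt2$ and $\|e''\|\le1/A$, the function $f$ and its first two derivatives are bounded on $\mathbb R^2$ uniformly in $\mu$ and $A$.

On the set $\Omega=\{x\mid|x_1|\le2/\mu,\ |e(x)|\le A\}$, we have

$$f(x)=-\mu x_1+\frac\gamma{12}e(x)^2,\qquad f'(x)=\Big(-\mu-\frac\gamma6e(x)\cos\frac{x_1}A,\ \frac\gamma6e(x)\Big).\tag{4.1}$$

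The scalar product of $f'(x)$ and $(1,\cos(x_1/A))$ equals $-\mu$. Thus,

$$\|f'(x)\|\ge\mu/\sqrt2,\qquad\|f''(x)\|\le\gamma/2,\qquad H(x)\ge2A\qquad\forall x\in\Omega.\tag{4.2}$$

We start at

$$x^0=(0,4A),\qquad y^0=-2\sqrt A,\qquad\lambda^0=0.\tag{4.3}$$

This value of $y^0$ is the one prescribed in [3, Section 5].

Without lifting, these problems need only $O(\tau^{-2})$ iterations. To see this, let $L\ge\max\{1,\sup\|f''\|\}$, and apply the gradient projection method with stepsize $1/L$. Each step decreases $f$ by at least $R(x,\lambda)^2/(2L)$, where $\lambda^H=\partial f(x)/\partial x_2$ and $\lambda^G=0$.

For a linesearch SQP process started at (4.3), put
$$e_k=e(x^k),\quad r_k=(y^k)^2-x_2^k,\quad W_k=\frac\gamma{12}e_k^2+\beta r_k,\quad\lambda_k=(\lambda^H)^k.$$
If $x^k\in\Omega$, $y^k<0$, and $r_k\ge0$, then

$$\psi(z^k)=r_k,\qquad\varphi_\beta(z^k)=W_k-\mu x_1^k.\tag{4.4}$$

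From now on, $\mu\le\nu A$, where $\nu\in(0,1)$ is sufficiently small in terms of the six parameters listed above. In particular, we may assume that

$$r_k\ge0,\quad W_k\le4\mu A\quad\Longrightarrow\quad|e_k|+r_k\le A/4.\tag{4.5}$$

**Lemma 3.** *Suppose that $|x_1^k|\le1/\mu$, $y^k<0$, $r_k\ge0$, and $W_k\le4\mu A$. Then (2.3) is uniquely solvable, and*

$$d_k+\|\xi^k\|^2+\lambda_{k+1}^2\lesssim\mu^2+W_k.\tag{4.6}$$

*Furthermore, $\|\xi^k\|\le A/5$, the segment $[x^k,x^{k+1}]$ lies in $\Omega$, $y^{k+1}<0$, and*

$$r_{k+1}=(1-\alpha_k)r_k+(y^{k+1}-y^k)^2,\tag{4.7}$$

$$\varphi_\beta(z^{k+1})\le P_k-\varepsilon\alpha_kd_k/2.\tag{4.8}$$

**Proof.** By (4.5), $x^k\in\Omega$. Hence $(y^k)^2\ge2A$ and $\|f'(x^k)\|^2\lesssim\mu^2+W_k$. The inequality constraint of (2.3) reads $-1\le0$, so its multiplier is zero. The equality constraint reads

$$\xi_2=r_k+2y^k\eta.\tag{4.9}$$

After eliminating $\eta$, we obtain an unconstrained problem in $\xi$, which is strongly convex by (2.2). Its solution satisfies

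$$f'(x^k)+(\mathcal H_kp^k)_x=(0,\lambda_{k+1}),\tag{4.10}$$

where the subscript $x$ selects the first two components. By (2.7), $|\lambda_{k+1}|\le\|f'(x^k)\|+(\Gamma d_k)^{1/2}$. The definition of $d_k$ and (2.4) now give
$$d_k\le\|f'(x^k)\|(d_k/\gamma)^{1/2}+\big(\beta+\|f'(x^k)\|+(\Gamma d_k)^{1/2}\big)r_k.$$
Since $r_k\le1$, it follows that $d_k\lesssim\|f'(x^k)\|^2+r_k$. This implies (4.6).

The right-hand side of (4.6) is at most $5\nu A^2$. For small $\nu$, we therefore have $\|\xi^k\|\le A/5$ and $|\lambda_{k+1}|\le\varepsilon\bar\beta/2$. On $[x^k,x^{k+1}]$, it holds that $|e(x)|\le A/4+\sqrt2A/5<A$ and $|x_1|\le2/\mu$. By (4.9), $2|y^k\eta^k|<A$, so $|\eta^k|<|y^k|/4$ and $y^{k+1}<0$. Expanding $(y^k+\alpha_k\eta^k)^2$ and using (4.9) gives (4.7).

Finally, replacing $\beta_k$ by $\beta$ on the left-hand side of (2.5) adds the quantity
$$(\beta_k-\beta)(r_k-r_{k+1})\le|\lambda_{k+1}|\alpha_kr_k\le\varepsilon\alpha_kd_k/2.$$
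This yields (4.8) and proves the lemma.

The next lemma shows that no choice of matrices or stepsizes lets the iterates leave the valley around the curve $e(x)=0$. The variable $y$ must then travel a distance of order $1/(\mu\sqrt A)$, whereas (4.7) keeps the sum of its squared increments bounded.

Let $K$ be the first index such that $|x_1^K|>1/\mu$, with $K=\infty$ if there is none.

**Lemma 4.** *For every linesearch SQP process started at (4.3), the iterates with $k\le K$ satisfy $x^k\in\Omega$, $y^k<0$, $r_k\ge0$, and $W_k\le4\mu A$. Moreover,*
$$K\gtrsim\frac1{\mu^2A}.$$

**Proof.** Let $\Lambda:\mathbb R\to\mathbb R$ be the continuous piecewise linear function with $\Lambda(0)=0$ whose slope is $2\mu$ where $|\cos(t/A)|>1/\sqrt2$ and zero elsewhere. Each slope occupies half of the period $\pi A$, and
$$|\Lambda(t)-\mu t|\le\pi\mu A/4<\mu A.$$
Set $\zeta=\omega\varepsilon\bar\beta/4$ and
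$$U_k=P_k+\Lambda(x_1^k)-\zeta r_k.$$
We prove by induction that, for $k\le K$,

$$x^k\in\Omega,\quad y^k<0,\quad r_k\ge0,\quad P_k\ge\varphi_\beta(z^k),\quad U_k\le2\mu A.\tag{4.11}$$

These relations hold for $k=0$, where $P_0=U_0=0$. By (4.4) and the inequality $\zeta r_k\le W_k/4$, they imply that $U_k\ge3W_k/4-\mu A$. Hence they also imply that $W_k\le4\mu A$.

Let (4.11) hold for some $k<K$. Lemma 3 gives the first three relations for $k+1$. Put $\delta_k=P_k-P_{k+1}=\omega_k(P_k-\varphi_\beta(z^{k+1}))$. By (4.8),

$$\delta_k\ge\omega\varepsilon\alpha_kd_k/2\ge2\zeta\alpha_kr_k,\qquad0\le P_{k+1}-\varphi_\beta(z^{k+1})\le\delta_k/\omega.\tag{4.12}$$

It remains to bound $U_{k+1}$. From (4.7) and (4.12),
$$U_{k+1}-U_k\le-\delta_k/2-\zeta(y^{k+1}-y^k)^2+\Lambda(x_1^{k+1})-\Lambda(x_1^k).$$
If the right-hand side is nonpositive, we are done. Otherwise,

$$\delta_k/2+\zeta(y^{k+1}-y^k)^2<\Lambda(x_1^{k+1})-\Lambda(x_1^k)\le2\mu\alpha_k(d_k/\gamma)^{1/2}.\tag{4.13}$$

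Comparing this with (4.12) and canceling $\alpha_k$, we get $d_k\lesssim\mu^2$. Consequently,
$$\|\xi^k\|\lesssim\mu,\qquad\delta_k+(y^{k+1}-y^k)^2+r_k\lesssim\mu^2.$$
By (4.13), $\Lambda$ is not constant between $x_1^k$ and $x_1^{k+1}$. These points are at most $A/5$ apart, so
$$|\cos(x_1^k/A)|\ge1/\sqrt2-1/5>1/2.$$
The first component of (4.10), together with (4.1) and (2.7), gives
$$\Big|\mu+\frac\gamma6e_k\cos\frac{x_1^k}A\Big|\le(\Gamma d_k)^{1/2}\lesssim\mu.$$
Thus, $|e_k|\lesssim\mu$. It follows that $|e_{k+1}|\lesssim\mu$ and, by (4.7), $W_{k+1}\lesssim\mu^2$. For small $\nu$, we conclude that
$$U_{k+1}\le\delta_k/\omega+W_{k+1}+\mu A\le C\mu^2+\mu A\le2\mu A.$$
The induction is complete.

To estimate $K$, assume that it is finite. By (4.4) and (4.11), $P_K\ge-2$. Summing (4.7) and using (4.12), we obtain

$$\sum_{k<K}(y^{k+1}-y^k)^2=r_K+\sum_{k<K}\alpha_kr_k\le1+\frac{P_0-P_K}{2\zeta}\lesssim1.\tag{4.14}$$

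For each integer $j\ge0$ with $(j+1/2)\pi A\le1/\mu$, let $k_j$ be the first index such that
$$x_1^{k_j}\operatorname{sign}x_1^K\ge(j+1/2)\pi A.$$
The steps in $x_1$ do not exceed $A/5$. Hence $k_0<k_1<\dots\le K$, and the numbers $\sin(x_1^{k_j}/A)$ alternate in sign and exceed $3/4$ in absolute value. By (4.5),
$$|(y^k)^2-A(4+\sin(x_1^k/A))|\le A/4.$$
The values $(y^{k_j})^2$ thus lie alternately above $9A/2$ and below $7A/2$, so $|y^{k_{j+1}}-y^{k_j}|\ge\sqrt A/4$. There are at least $1/(\pi\mu A)-1/2$ indices $j$, and $\mu A\le\nu$ is small. Therefore,

$$\sum_{k<K}|y^{k+1}-y^k|\gtrsim\frac1{\mu\sqrt A}.\tag{4.15}$$

By the Cauchy–Schwarz inequality, (4.14) and (4.15) give $K\gtrsim1/(\mu^2A)$. This proves the lemma.

**Theorem 3.** *Fix $\gamma$, $\Gamma$, $\bar\beta$, $\beta$, $\varepsilon$, and $\omega$. There is $C>0$ such that, for each sufficiently small $\tau>0$, one can choose $\mu$ and $A$ in Example 1 with the following property. The iterates of every linesearch SQP process started at (4.3) satisfy*
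$$R(x^k,\lambda)>\tau\quad\text{for all }\lambda\text{ and all }k\le\tau^{-3}/C.$$

**Proof.** Take $\mu=3\tau$ and $A=\mu/\nu$. By Lemma 4, $K\gtrsim\tau^{-3}$. For $k\le K$, (4.2) gives $\|f'(x^k)\|>2\tau$ and $H(x^k)>\tau$. If $R(x^k,\lambda)\le\tau$, then $|\lambda^H|\le\tau$ and $\|f'(x^k)-(0,\lambda^H)\|\le\tau$, which is impossible. This proves the theorem.

Another power in the lifting does not help. Replace $y_-^2$ by $|y_-|^q$ with $q>1$, and take $y^0=-(4A)^{1/q}$. The bound $|\eta^k|\le|y^k|/4$ persists. The last term in (4.7) becomes the linearization error of $|y|^q$, which is $\gtrsim A^{1-2/q}(y^{k+1}-y^k)^2$. The induction in Lemma 4 and estimate (4.14) hold with this error in place of $(y^{k+1}-y^k)^2$. The right-hand side of (4.15) becomes $A^{1/q}/(\mu A)$. Hence we again have $K\gtrsim1/(\mu^2A)$, and Theorem 3 holds with constants depending also on $q$.

We now return to (1.2) and consider the lifted residual. The amplitude of the valley is adjusted to $\rho$.

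**Theorem 4.** *There are constants $C_0,C\ge1$, independent of $\rho$, with the following property. For each function $\rho$ admitted in Algorithm 1 and each sufficiently small $\tau>0$, one can choose $\mu$ and $A$ in Example 1 so that Algorithm 1, started at (4.3) with any admissible matrices $B_k$, satisfies*
$$\sigma_k>\tau\quad\text{for all }k\le\frac1{C\tau^2\max\{\tau,\rho(C_0\tau)\}}.$$

**Proof.** Consider an index $k<K$ such that $a^k\le A$. The stationarity condition of (2.3) is

$$f'(x^k)+B_k\xi^k=(0,\lambda_{k+1}),\qquad a^k\eta^k=-y^k\lambda_{k+1}.\tag{4.16}$$

Since $(y^k)^2\ge2A$, we have $\lambda_{k+1}^2\le a^k(\eta^k)^2/2\le d_k/4$. Hence $\|f'(x^k)\|^2\lesssim d_k$ and, by (4.1) and (2.7), $W_k\lesssim d_k$. Here $P_k=\varphi_\beta(z^k)$, so (4.4) and (4.8) give
$$W_{k+1}-W_k\le\alpha_k\big(\mu(d_k/\gamma)^{1/2}-\varepsilon d_k/2\big).$$
If the right-hand side is positive, then $d_k\lesssim\mu^2$, and so $W_{k+1}\lesssim\mu^2$. Thus, $W_{k+1}\le\max\{W_k,C_1\mu^2\}$ for some constant $C_1$.

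If, in addition, $W_k\le C_1\mu^2$, then (4.6) and the inequality
$$\sigma_{k+1}\le\|f'(x^{k+1})\|+(1+2|y^{k+1}|)|\lambda_{k+1}|+r_{k+1}$$
show that $\max\{|\lambda_{k+1}|,\sigma_{k+1}\}\le C_2\mu$. The constants $C_1$ and $C_2$ do not depend on $\mu$, $A$, or $\rho$, and we may take $C_2\ge1/\nu$.

For $\mu\le1/C_2$, choose
$$A=\max\{C_2\mu,\rho(C_2\mu)\}.$$
We have $W_0=\lambda_0=0$, $\sigma_0=\mu$, and $a^k\le\max\{\lambda_k,\rho(\sigma_k)\}$. By induction, $a^k\le A$ and $W_k\le C_1\mu^2$ for all $k\le K$.

It remains to bound $\sigma_{k+1}$ from below for $k<K$. By (4.16) and (4.2),
$$\sigma_{k+1}\ge\|f'(x^{k+1})-f'(x^k)-B_k\xi^k\|\ge\gamma\|\xi^k\|/2.$$
By (4.9) and (4.16),
$$|\lambda_{k+1}|=\frac{a^k|\xi_2^k-r_k|}{2(y^k)^2}\le\frac{\|\xi^k\|+r_k}4.$$
Therefore,
$$\mu/\sqrt2\le\|f'(x^{k+1})\|\le\sigma_{k+1}+|\lambda_{k+1}|\lesssim\sigma_{k+1}+\mu^2.$$
For small $\mu$, it follows that $\sigma_k\ge\mu/C_3$ for all $k\le K$, with some $C_3\ge1$. Taking $\mu=2C_3\tau$ and $C_0=2C_2C_3$ and applying Lemma 4 proves the theorem.

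**Corollary 1.** *Let $\beta>\bar\beta$, and let $\rho(t)/t$ be nonincreasing. Consider the runs of Algorithm 1 satisfying Assumptions 1 and 2 with $\Phi=2$, $c_0=\rho(1)$, and a sufficiently large fixed $L$. As $\tau\to0$, the bounds $1/(\tau^2\rho(\tau))$ and $\tau^{-3}$ of Theorems 1 and 2 are attained in this class up to constant factors, already for $n=2$, $l=m=0$, and $s=1$.*

**Proof.** The conditions on $\rho$ give $\rho(t)\ge\rho(1)\min\{t,1\}$ and $\rho(C_0\tau)\le C_0\rho(\tau)$. Hence the orders in Theorems 4 and 3 match those in Theorems 1 and 2, respectively.

In both constructions, Algorithm 1 continues up to iteration $K$: its subproblems are solvable by Lemma 3, and $\sigma_k>0$ by (4.2). We have $|\lambda_k|\lesssim\tau$, so $\beta_k=\beta$ is admissible for small $\tau$. The rest of Assumption 1 follows from (4.4), the bound $(y^k)^2\le6$, and the uniform bounds on $f''$. Inequality (3.3) holds because $G\equiv-1$. Inequality (3.4) follows from $|\lambda_k-\partial f(x^k)/\partial x_2|\le\sigma_k$ and $(\lambda^G)^k=0$. This proves the corollary.

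## 5. SUBLINEAR CONVERGENCE TO A REGULAR SOLUTION

The objective function in Example 1 depends on $\tau$. Identity (4.7) can also spoil the asymptotic rate on a fixed problem.

**Example 2.** Let $n=s=1$, $l=m=0$, $f(x)=x^2/2$, $H(x)=bx$, and $G(x)\equiv-1$, where $b\ge128/\varepsilon^2$. The unique solution is $\bar x=0$, and its multiplier is zero. MPVC-LICQ holds, and the Hessian of the MPVC-Lagrangian equals one. Thus, the regularity and second-order assumptions of [3, Theorem 1] are satisfied.

In this section, constants may also depend on $b$ and $\theta$. We write $v\asymp w$ if $v\lesssim w$ and $w\lesssim v$.

**Theorem 5.** *Apply Algorithm 1 to Example 2 with $B_k=1$ and with $\rho(t)=t$ for small $t$. Let $x^0>0$ be sufficiently small, $y^0=-(bx^0)^{1/2}$, and $\lambda^0=0$. Then*
$$x^k\asymp\sigma_k\asymp\frac1{k+1/x^0},\qquad k=0,1,\dots$$

**Proof.** Put $\lambda_k=(\lambda^H)^k$ and
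$$w_k=(y^k)^2,\qquad r_k=w_k-bx^k,\qquad u_k=\frac{w_k}{2w_k+b^2a^k}.$$
For $y^k<0$ and $a^k>0$, we have $0<u_k<1/2$, and the solution of (2.3) is
$$\eta^k=-u_ky^k,\qquad\xi^k=\frac{r_k-2u_kw_k}b,\qquad\lambda_{k+1}=\frac{(1-2u_k)w_k}{b^2}.$$
Hence $y$ is negative at all trial points, and

$$w_{k+1}=(1-\alpha_ku_k)^2w_k,\qquad r_{k+1}=(1-\alpha_k)r_k+\alpha_k^2u_k^2w_k.\tag{5.1}$$

If $r_k\ge0$, the Armijo test for a stepsize $\alpha$ is equivalent to

$$\alpha\big((\xi^k)^2/2+\beta_ku_k^2w_k\big)\le(1-\varepsilon)(\beta_kr_k-x^k\xi^k).\tag{5.2}$$

Let $Q=2/(\varepsilon\bar\beta)$. We show by induction that, for small $w_0$,

$$0\le r_k\le Qw_k^2,\qquad u_k\ge1/(b+3).\tag{5.3}$$

Initially, $r_0=0$ and $a^0=\sigma_0=w_0/b$, so $u_0=1/(b+2)$.

Suppose that (5.3) holds up to index $k$. Then $x^k\asymp-\xi^k\asymp w_k$ and $\beta_k\asymp1$. By (5.2), $\alpha_k\asymp w_k$. Since $x^{k+1}-b\lambda_{k+1}=-(1-\alpha_k)\xi^k$, we obtain

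$$w_{k+1}=w_k+O(w_k^2),\qquad\sigma_{k+1}=2u_kw_k/b+O(w_k^{3/2}).\tag{5.4}$$

Because $2b/(b+3)>1$, we have $\sigma_{k+1}>\lambda_{k+1}$ for small $w_0$. Hence $a^{k+1}=\sigma_{k+1}$ and
$$u_{k+1}=T(u_k)+O(w_0^{1/2}),\qquad T(u)=\frac1{2+2bu}.$$
Since $T(u_k)\ge1/(b+2)$, the second inequality in (5.3) holds for $k+1$.

The positive fixed point $u_*$ of $T$ satisfies $u_*<(2b)^{-1/2}\le\varepsilon/16$. For $u\ge0$,
$$0<(T\circ T)'(u)=\frac{b^2}{(b+2+2bu)^2}\le q:=\frac{b^2}{(b+2)^2}<1.$$
Therefore, $|u_k-u_*|\le q^{\lfloor k/2\rfloor}+O(w_0^{1/2})$. Choose $k_0$ with $q^{\lfloor k_0/2\rfloor}\le\varepsilon/32$. For small $w_0$, we then have $u_k\le\varepsilon/8$ if $k\ge k_0$.

If $k<k_0$, then (5.1) gives $r_{k+1}=O(w_0^3)$ and $w_{k+1}\ge w_0/2$. Hence $r_{k+1}\le Qw_{k+1}^2$ for small $w_0$.

If $k\ge k_0$, then (5.2) and the bound $|x^k\xi^k|\le w_k^2$ give $\alpha_ku_k^2w_k\le(1-\varepsilon)r_k+w_k^2/\bar\beta$. Thus,
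$$\begin{aligned}r_{k+1}&\le(1-\varepsilon\alpha_k)r_k+\alpha_kw_k^2/\bar\beta\le(1-\varepsilon\alpha_k/2)Qw_k^2\\&\le(1-\alpha_ku_k)^4Qw_k^2=Qw_{k+1}^2.\end{aligned}$$
This completes the induction.

Now (5.1) and $\alpha_k\asymp w_k$ imply that $1/w_{k+1}-1/w_k\asymp1$. By (5.3) and (5.4), $x^k\asymp\sigma_k\asymp w_k$. This proves the theorem.

Theorem 5 does not contradict the local results of [3]. Those results require $y^k$ to be near $(c/2)^{1/2}$, whereas here $y^k\to0$. However, $y^0$ is chosen by the rule of [3, Section 5], and $(x^0,\lambda^0)$ is arbitrarily close to the primal-dual solution. The example does require the scale factor $b$ to be large when $\varepsilon$ is small.

In conclusion, under Assumptions 1 and 2, Algorithm 1 with $\rho(t)=\min\{t,0.1\}$ has worst-case order $\tau^{-3}$ for both residuals. For the original residual, this order cannot be improved by any choice of matrices, penalty parameters, and stepsizes satisfying (2.2), (2.4), and (2.5). Our lower bounds do not cover second-order corrections, resetting of $y$, other merit functions, or nonmonotone tests based on a maximum of past values. Quasi-Newton matrices are covered as long as they satisfy (2.2) with fixed $\gamma$ and $\Gamma$. If $\rho(t)=o(t)$, a gap remains between Theorems 1 and 4.

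## REFERENCES

1. W. Achtziger and C. Kanzow, "Mathematical Programs with Vanishing Constraints: Optimality Conditions and Constraint Qualifications," Math. Program. **114**, 69–99 (2008).
2. O. Stein, "Lifting Mathematical Programs with Complementarity Constraints," Math. Program. **131**, 71–94 (2012).
3. A. F. Izmailov and A. L. Pogosyan, "A Semismooth Sequential Quadratic Programming Method for Lifted Mathematical Programs with Vanishing Constraints," Comput. Math. Math. Phys. **51**, 919–941 (2011).
4. A. F. Izmailov, A. L. Pogosyan, and M. V. Solodov, "Semismooth SQP Method for Equality-Constrained Optimization Problems with an Application to the Lifted Reformulation of Mathematical Programs with Complementarity Constraints," Optim. Methods Software **26**, 847–872 (2011).
5. M. Benko and H. Gfrerer, "An SQP Method for Mathematical Programs with Vanishing Constraints with Strong Convergence Properties," Comput. Optim. Appl. **67**, 361–399 (2017).
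6. F. E. Curtis, M. J. O'Neill, and D. P. Robinson, "Worst-Case Complexity of an SQP Method for Nonlinear Equality Constrained Stochastic Optimization," arXiv:2112.14799.
7. C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," SIAM J. Optim. **20**, 2833–2852 (2010).
8. K. Ueda and N. Yamashita, "Convergence Properties of the Regularized Newton Method for the Unconstrained Nonconvex Optimization," Appl. Math. Optim. **62**, 27–46 (2010).
9. L. Ding and S. J. Wright, "On Squared-Variable Formulations," arXiv:2310.01784.
10. J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. (Springer, New York, 2006).
11. A. S. Berahas, R. Bollapragada, and J. Shi, "Modified Line Search Sequential Quadratic Methods for Equality-Constrained Optimization with Unified Global and Local Convergence Guarantees," arXiv:2406.11144.
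12. F. Jarre, "On Nesterov's Smooth Chebyshev–Rosenbrock Function," Optim. Methods Software **28**, 478–484 (2013).
13. H. Zhang and W. W. Hager, "A Nonmonotone Line Search Technique and Its Application to Unconstrained Optimization," SIAM J. Optim. **14**, 1043–1056 (2004).
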